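# Random starts of the gradient projection method on the sphere and copositivity with respect to symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient projection method on the sphere refutes the copositivity of an operator when it reaches a negative value of the quadratic form. For the constant step-sizes proposed by Ferreira, Gao, Németh and Rigó, we study the worst-case probability that one run of unlimited length, started at a uniformly random point, detects a violation of relative size $\delta\in(0,1]$. For the nonnegative orthant and the positive semidefinite cone of order $n\ge4$, this probability lies between $(\delta/32)^{(d-1)/2}$ and $(C\delta)^{(d-1)/2}$, where $d$ is the dimension of the cone and $C$ is an absolute constant. On these cones, for $\delta$ below an absolute constant, every choice of starting points that is independent of the operator needs a number of runs exponential in $d$. The exponent $(d-1)/2$ is exact for every symmetric cone of rank at least four. For the Lorentz cone the probability is at least $1/2$, which is sharp as $\delta\to0$. No symmetric cone of rank at least three admits a positive bound independent of $\delta$.

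**Keywords** Gradient projection method on the sphere · Copositivity · Symmetric cones · Random initialization · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C30 · 90C20

## 1 Introduction

An operator $A$ is copositive with respect to a cone $\mathcal K$ if $f(p)=\langle Ap,p\rangle$ is nonnegative on $\mathcal K$. Deciding this is co-NP-complete for the nonnegative orthant [11]. For the Lorentz cone it reduces to a linear matrix inequality [10], and for the positive semidefinite cone Huang and Xie [6] gave a finitely terminating hierarchy of semidefinite programs.

Ferreira, Gao, Németh and Rigó [4] proposed a much cheaper test: minimize $f$ on the intersection of $\mathcal K$ with the unit sphere by an intrinsic gradient projection method. They proved that cluster points of the method are stationary. Since a stationary point need not be a global minimizer, they restart the method from many points. With 1000 random starts they classified all their benchmark matrices correctly. We ask how far the guarantee of stationarity can be improved towards a guarantee of detection.

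Positive results are known for related problems. Randomly started gradient descent avoids strict saddle points [9], but this does not exclude non-global minimizers. Beck and Vaisbourd [1] showed that two suitably started runs of a first-order method solve the trust region subproblem globally, and Carmon and Duchi [2] treated cubic regularization. Yi and Neykov [14] analysed a cone projected power iteration under a statistical model. On the negative side, Iakovidis and Pensia [7, Appendix F] constructed an instance of sparse principal component analysis that traps all restarts of a truncated power method. We are not aware of earlier sharp bounds for the restarted copositivity test. Such bounds do not follow from NP-hardness, because the length of a run is not limited here.

Let $\pi_{\mathcal K}(\delta)$ be the smallest probability that a run from a uniformly random point detects a violation of relative size at least $\delta\in(0,1]$, for constant step-sizes in the range of [4, Algorithm 3]. The precise definition is in Sect. 2. For a symmetric cone of dimension $d\ge2$ we prove the following.

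| Cone | Worst-case probability of detection |
|---|---|
| rank 2 (Lorentz cones) | $\pi_{\mathcal K}(\delta)\ge1/2$, with limit $1/2$ as $\delta\to0$ |
| rank at least 3 | $\pi_{\mathcal K}(\delta)\to0$ as $\delta\to0$ |
| rank at least 4 | $(\delta/32)^{(d-1)/2}\le\pi_{\mathcal K}(\delta)\le(C_{\mathcal K}\delta)^{(d-1)/2}$ |
| $\mathbb R^n_+$ and $\mathcal S^n_+$, $n\ge4$ | the same, with $C_{\mathcal K}$ an absolute constant |

The bound from below holds because every start at distance less than $\sqrt{\delta/2}$ from a global minimizer succeeds. Our main construction shows that, in rank at least four, this can be essentially all that the method achieves: every start outside one ball of radius $O(\sqrt\delta)$ fails. The centre of the ball can be moved. Hence, on $\mathcal S^n_+$, any starting points chosen independently of $A$ must number $2^{\Omega(n^2)}$, even for a small constant $\delta$. The operators constructed have only one negative eigenvalue.

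Section 2 defines the test and proves the general guarantee. Section 3 treats the Lorentz cone. Section 4 constructs the hard operators, and Sect. 5 applies the construction to symmetric cones. Section 6 lists what remains open.

### 1.1 Notations

Throughout, $\mathbb V$ is a Euclidean space of dimension $d\ge2$ and $\mathcal K\subset\mathbb V$ is a self-dual closed convex cone. We put $\mathcal C=\{p\in\mathcal K:\|p\|=1\}$ and denote by $\mu$ the normalized surface measure on $\mathcal C$. For a real number $\xi$, let $\xi^\pm=\max(\pm\xi,0)$.

The projection $P_{\mathcal K}$ is nonexpansive and positively homogeneous. By Moreau's decomposition, $P_{\mathcal K}(z)$ is the unique $x\in\mathcal K$ with $x-z\in\mathcal K$ and $\langle x,x-z\rangle=0$. Hence
$$\langle a,P_{\mathcal K}(z)\rangle\ge\langle a,z\rangle\quad(a\in\mathcal K),\qquad \|P_{\mathcal K}(z)\|^2=\langle z,P_{\mathcal K}(z)\rangle,\tag{1}$$
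and, for orthonormal vectors $v^1,\dots,v^j\in\mathcal K$,
$$P_{\mathcal K}\Big(\sum_i\xi_iv^i\Big)=\sum_i\xi_i^+v^i.\tag{2}$$

The Lorentz cone is $\mathcal L^n=\{(y,t)\in\mathbb R^n\times\mathbb R:\|y\|\le t\}$, $n\ge1$. The cone $\mathcal S^n_+$ of positive semidefinite matrices carries the trace inner product. We identify $\mathbb R^n_+$ with the diagonal matrices in $\mathcal S^n_+$.

## 2 Gradient projection method as a copositivity test

In this section we define the quantity to be studied and bound it from below. Let $A$ be self-adjoint and not a multiple of the identity. Put
$$f(x)=\langle Ax,x\rangle,\qquad f^*=\min_{p\in\mathcal C}f(p),\qquad \Delta=\lambda_{\max}(A)-\lambda_{\min}(A).$$
The gradient on the sphere is $\operatorname{grad}f(p)=2(Ap-f(p)p)$. A step-size $\alpha$ is *admissible* if $0<\alpha\le0.35/\Delta$. The *run* from $p_0\in\mathcal C$ is the sequence
$$p_{k+1}=\mathcal P_{\mathcal C}\big(\exp_{p_k}(-\alpha\operatorname{grad}f(p_k))\big),\qquad k=0,1,\dots,\tag{3}$$
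where $\mathcal P_{\mathcal C}$ is the intrinsic projection onto $\mathcal C$. This is Algorithm 1 of [4], with the step-size range of Algorithm 3 there.

**Definition 1** The *violation* of $A$ is $-f^*/\Delta$. The *detection set* $\mathcal D(A,\alpha)$ consists of those $p_0\in\mathcal C$ whose run satisfies $f(p_k)<0$ for some $k$. For $\delta\in(0,1]$, let $\pi_{\mathcal K}(\delta)$ be the infimum of $\mu(\mathcal D(A,\alpha))$ over all $A$ with violation at least $\delta$ and all admissible $\alpha$.

### 2.1 Basic results

For $p\in\mathcal C$, let $p'$ be its successor under (3), let $g=\operatorname{grad}f(p)$, and set
$$h=\frac{2\tan(\alpha\|g\|)}{\|g\|},\qquad M=I-h\big(A-f(p)I\big),\qquad \nu=\|P_{\mathcal K}(Mp)\|,$$
with $h=2\alpha$ if $g=0$. These three quantities are continuous in $p$.

**Lemma 1** *If $\alpha$ is admissible, then $2\alpha\le h\le3/(4\Delta)$, $M\succeq I/4$, and*
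$$p'=P_{\mathcal K}(Mp)/\nu,\qquad 1\le\nu\le\big(1+h(f(p)-f(p'))\big)^{1/2}.\tag{4}$$
*In particular, $f$ is non-increasing along each run. Every cluster point $\bar p$ of a run satisfies $A\bar p-f(\bar p)\bar p\in\mathcal K$.*

**Proof** If $\bar\lambda$ is the midpoint of $[\lambda_{\min}(A),\lambda_{\max}(A)]$, then $\|g\|\le2\|Ap-\bar\lambda p\|\le\Delta$. Thus $2\alpha\le h\le2\tan(0.35)/\Delta<3/(4\Delta)$, which gives $M\succeq I/4$.

We have $\exp_p(-\alpha g)=\cos(\alpha\|g\|)Mp$ and, by (1), $\nu\ge\langle p,Mp\rangle=1$. The intrinsic projection is the normalized projection onto $\mathcal K$ whenever the latter is nonzero, see [5] or [4, Proposition 7]. This proves the formula for $p'$. By (1) and the Cauchy–Schwarz inequality for $M$,
$$\nu=\langle Mp,p'\rangle\le\langle Mp',p'\rangle^{1/2},$$
which completes (4).

By continuity, a cluster point $p=\bar p$ satisfies $f(p')=f(p)$. Then $\nu=\langle Mp,p'\rangle=\langle Mp',p'\rangle=1$, so $\langle M(p-p'),p-p'\rangle=0$ and $p'=p$. Therefore $h(Ap-f(p)p)=P_{\mathcal K}(Mp)-Mp\in\mathcal K$. □

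### 2.2 A guarantee for self-dual cones

**Theorem 1** *Let $A$ have violation at least $\delta\in(0,1]$, let $\alpha$ be admissible, and let $p^*$ minimize $f$ on $\mathcal C$. Then $\mathcal D(A,\alpha)$ contains every $p_0\in\mathcal C$ with $\|p_0-p^*\|<\sqrt{\delta/2}$. Consequently,*
$$\pi_{\mathcal K}(\delta)\ge(\delta/32)^{(d-1)/2}.$$

**Proof** For $p\in\mathcal C$, put $e=1-\langle p,p^*\rangle=\|p-p^*\|^2/2$ and $\phi=f(p)-f^*\le\Delta$. Define $e'$ and $\phi'$ in the same way for $p'$. With $z=(A-f^*I)p^*$ we have
$$\phi-2\langle z,p\rangle=\langle(A-f^*I)(p-p^*),p-p^*\rangle\ge-2\Delta e.$$
Hence, by (1),
$$\nu(1-e')\ge\langle Mp,p^*\rangle=(1+h\phi)(1-e)-h\langle z,p\rangle\ge1-e+\tfrac12h\phi-2h\Delta e.$$
By (4), the left side is at most $1-e'+(\nu-1)\le1-e'+\frac12h(\phi-\phi')$. Thus
$$e'\le e+2h\Delta e-\tfrac12h\phi'.$$
Suppose that $e_0<\delta/4$ and that the run never reaches a negative value. Then $\phi'\ge\delta\Delta$ at every step. By induction, $e_k$ decreases by at least $4\alpha\Delta(\delta/4-e_0)$ at every step, which contradicts $e_k\ge0$.

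To estimate the measure, put $\rho=\sqrt{\delta/2}$ and consider the affine map
$$x\mapsto p^*+\rho x+(1-\rho)\langle x,p^*\rangle p^*.$$
Its determinant is $\rho^{d-1}$. It sends each $x\in\mathcal K$ with $\|x\|\le1$ to a point of $\mathcal K$ of norm at most $2$ whose angle with $p^*$ is at most $\arctan\rho<\rho$. Comparing volumes gives $\mu(\mathcal D(A,\alpha))\ge2^{-d}\rho^{d-1}\ge(\delta/32)^{(d-1)/2}$. □

## 3 The Lorentz cone

In this section we show that one half of the Lorentz cone always leads to the global minimum. The idea of following the sign of the component along a lowest eigenvector is taken from [1, 2]. The certificate of optimality is that of [10]. Write
$$A=\begin{pmatrix}Q&b\\ b^\top&a_0\end{pmatrix},\qquad J=\operatorname{diag}(-1,\dots,-1,1).$$
Let $v$ be a unit eigenvector of $Q$ for $\lambda=\lambda_{\min}(Q)$, with the sign chosen so that $\langle b,v\rangle\le0$.

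**Theorem 2** *Let $\mathcal K=\mathcal L^n$ and let $\alpha$ be admissible. If $p_0=(y_0,t_0)\in\mathcal C$ and $\langle y_0,v\rangle>0$, then $f(p_k)\to f^*$.*

**Proof** For $(y,t)\notin-\mathcal K$, the projection $P_{\mathcal K}$ multiplies $y$ by a positive factor. The factor is $1$ on $\mathcal K$ and $(1+t/\|y\|)/2$ otherwise, so it is continuous. By (4), the first block of $p'$ is therefore $\chi(p)$ times the first block of $Mp$, with $\chi$ positive and continuous on $\mathcal C$. Put $\xi_k=\langle y_k,v\rangle$. Since $\langle b,v\rangle t_k\le0$,
$$\xi_{k+1}\ge\vartheta(p_k)\,\xi_k,\qquad\text{where }\ \vartheta(p)=\chi(p)\big(1+h(f(p)-\lambda)\big)>0.\tag{5}$$
Hence $\xi_k>0$ for all $k$.

Suppose that $\bar f=\lim f(p_k)>f^*$, and let $\bar p=(\bar y,\bar t)$ be any cluster point. By Lemma 1, $A\bar p-\bar f\bar p$ lies in $\mathcal K$, and it is orthogonal to $\bar p$. So it equals $\omega J\bar p$ for some $\omega\ge0$, with $\omega=0$ if $\bar p$ is interior. The matrix $Z=A-\bar fI-\omega J$ satisfies $Z\bar p=0$, and its upper left block is $Q-(\bar f-\omega)I$.

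If $\lambda\ge\bar f-\omega$, then $Z\succeq0$, because $\bar t>0$. This gives $f(p)\ge\bar f+\omega\langle Jp,p\rangle\ge\bar f$ on $\mathcal C$, contrary to $\bar f>f^*$. Thus $\lambda<\bar f-\omega$. Now
$$0=\langle Z\bar p,(v,0)\rangle=(\lambda-\bar f+\omega)\langle\bar y,v\rangle+\langle b,v\rangle\bar t$$
is a sum of two nonpositive terms, so $\langle\bar y,v\rangle=0$. As this holds at every cluster point, $\xi_k\to0$.

On the other hand, at $\bar p$ we have $M\bar p=\bar p-h\omega J\bar p$. This vector has first block $(1+h\omega)\bar y$ and projection $\bar p$. Hence $\chi(\bar p)=1/(1+h\omega)$ and
$$\vartheta(\bar p)=\frac{1+h(\bar f-\lambda)}{1+h\omega}>1.$$
By continuity, $\vartheta(p_k)>1$ for all large $k$. Then (5) contradicts $\xi_k\to0$. □

The next example shows that almost one half of the starting points may fail.

**Example 1** For $\gamma>0$, consider $f(p)=\frac12\|p\|^2-\xi^2-\gamma\xi t$ on $\mathcal L^n$, where $\xi$ is the first coordinate of $y$. On $\mathcal C$ this form takes the value $-\gamma/2$ at $\xi=t=1/\sqrt2$, and it is nonnegative where $\xi\le0$. Let
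$$\mathcal U=\{p\in\mathcal C:\xi\le-\gamma t\}=\{p\in\mathcal C:\xi<0,\ f(p)\le1/2\}.$$
For $p\in\mathcal U$, the first coordinate of $Mp$ is $(1+hf(p))\xi+h(\xi+\gamma t)/2<0$. Since also $f(p')\le f(p)$, we have $p'\in\mathcal U$. So $\mathcal U$ is disjoint from the detection set, and $\mu(\mathcal U)\to1/2$ as $\gamma\to0$.

Theorem 2 and Example 1 give the following result.

**Corollary 1** *For $\mathcal K=\mathcal L^n$ we have $\pi_{\mathcal K}(\delta)\ge1/2$ for all $\delta\in(0,1]$, and $\pi_{\mathcal K}(\delta)\to1/2$ as $\delta\to0$. If $A$ is not $\mathcal L^n$-copositive and $\alpha$ is admissible, then for almost every $(y,t)\in\mathcal C$, at least one of the two runs from $(\pm y,t)$ reaches a negative value.*

## 4 Operators with a trap

In this section we construct the hard operators. The form will take negative values next to a prescribed point $c\in\mathcal C$. One direction $\ell$ decays much more slowly than all other directions orthogonal to $c$, and a run that approaches $c$ along $\ell$ never reaches the negative values. We then arrange that every displacement from $c$ produces a component along $\ell$.

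### 4.1 The trap

Let $c,\ell,c_1\in\mathcal K$ be orthonormal. For $x\in\mathbb V$, write
$$t=\langle c,x\rangle,\quad \sigma=\langle\ell,x\rangle,\quad y_1=\langle c_1,x\rangle,\quad \hat x=x-tc-\sigma\ell,\quad R=\|\hat x\|.$$
On $\mathcal K$ we have $t,\sigma\ge0$ and $0\le y_1\le R$. Let $G$ be a self-adjoint operator on $\{c,\ell\}^\perp$ with spectrum in $[1/2,3/2]$ and $\langle Gc_1,c_1\rangle=1$. For $0<\varepsilon\le1/10$ and $0<\eta\le1/4$, define
$$f(x)=\langle G\hat x,\hat x\rangle+\varepsilon^9(\sigma-\eta t)^2+2y_1\psi,\qquad \psi=\varepsilon^3\sigma-\varepsilon^4\eta t.\tag{6}$$
The corresponding operator is
$$Ax=G\hat x+\psi c_1+\varepsilon^9(\sigma-\eta t)(\ell-\eta c)+y_1(\varepsilon^3\ell-\varepsilon^4\eta c).\tag{7}$$

**Lemma 2** *The operator (7) has exactly one negative eigenvalue and violation at least $\varepsilon^9\eta^2$. It satisfies $\|A\|\le2$ and $\|Ac\|\le\eta$. For admissible $\alpha$, every run has the form $p_k=x_k/\|x_k\|$, where $x_0=p_0$ and*
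$$x_{k+1}=P_{\mathcal K}(x_k-s_kAx_k),\qquad 2\alpha/3\le s_k\le1,\qquad I-s_kA\succ0.\tag{8}$$
*Writing $x,x',s$ for $x_k,x_{k+1},s_k$, we have $\|x'\|\le(1+s)\|x\|$ and*
$$R(x')\le(1-s/2)R+s\psi^-,\qquad \sigma(x')\ge\sigma-s\varepsilon^9(\sigma-\eta t)-s\varepsilon^3R.\tag{9}$$

**Proof** We have $f(c+\varepsilon^4\eta c_1)=-(1-\varepsilon)\varepsilon^8\eta^2<0$, while $f\ge0$ on the hyperplane $y_1=0$. So exactly one eigenvalue is negative. The last three terms of (7) define an operator of norm at most $2\varepsilon^3$. Thus the spectrum of $A$ lies in $[-0.002,1.502]$, and $1\le\Delta\le2$ because $f(c_1)=1$. The bounds on the violation and on $\|A\|$ follow, and (7) gives $\|Ac\|\le\eta$.

In Lemma 1 we now have $h\le3/4$ and $M=(1+hf(p))(I-sA)$, where $s=h/(1+hf(p))$. This gives (8) and the bound on $\|x'\|$.

Let $z=x-sAx$ and $z^\circ=\langle z,c\rangle c+\langle z,\ell\rangle\ell-s\psi^+c_1$. By (2), $P_{\mathcal K}(z^\circ)$ lies in the span of $c$ and $\ell$. Hence
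$$R(x')\le\|z-z^\circ\|=\|(I-sG)\hat x+s\psi^-c_1\|\le(1-s/2)R+s\psi^-.$$
The second inequality in (9) follows from (1) with $a=\ell$. □

Put $T_k=s_0+\dots+s_{k-1}$. Then $T_k\to\infty$, with increments at most $1$. Since $\psi^-\le\eta\|x\|$ on $\mathcal K$ and $\sum_{j<k}s_je^{T_j}\le e^{T_k}$, Lemma 2 yields
$$\|x_k\|\le e^{T_k},\qquad R(x_k)\le e^{-T_k/2}R(x_0)+\eta e^{T_k}.\tag{10}$$
Define the *trap*
$$\mathcal T=\{x\in\mathcal K\setminus\{0\}:\ R\le\varepsilon^9\sigma,\ \ \eta\|x\|\le2\sigma\}.$$

**Lemma 3** *If $x_k\in\mathcal T$ for some $k$, then $p_0\notin\mathcal D(A,\alpha)$.*

**Proof** First note that if $x\in\mathcal K$ and $\eta\|x\|\le4\sigma$, then $\psi\ge0$ and so $f(x)\ge0$.

Let $x\in\mathcal T$. Then $t\ge\|x\|-2\sigma$, and (9) gives
$$R(x')\le(1-s/2)R,\qquad \sigma(x')\ge(1-2s\varepsilon^9)\sigma+s\varepsilon^9\eta\|x\|.$$
Hence $R(x')\le\varepsilon^9\sigma(x')$ and $\eta\|x\|\le2\sigma(x')$. Since $\|x'\|\le2\|x\|$, the first observation shows that $f(x')\ge0$. By (1) and the Cauchy–Schwarz inequality for $I-sA$,
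$$\|x'\|^2=\langle(I-sA)x,x'\rangle\le\big(\|x\|^2-sf(x)\big)^{1/2}\big(\|x'\|^2-sf(x')\big)^{1/2}\le\|x\|\,\|x'\|.$$
So $\|x'\|\le\|x\|$, and therefore $x'\in\mathcal T$. Thus $f(p_j)\ge0$ for all $j\ge k$. The same holds for $j<k$, because $f$ is non-increasing along the run. □

**Lemma 4** *For each $\theta>0$ there is $\Gamma=\Gamma(\theta,\varepsilon)$ with the following property. If $\rho\ge\max\{R(x_0),\Gamma\eta\}$ and*
$$\sigma(x_k)\ge\theta\rho\,e^{-T_k/3}-\eta e^{T_k}\qquad\text{whenever }T_k\ge4,\tag{11}$$
*then $p_0\notin\mathcal D(A,\alpha)$.*

**Proof** Choose $T\ge4$ with $e^{-T/6}\le\varepsilon^9\theta/4$, and set $\Gamma=4e^{4(T+1)/3}/(\varepsilon^9\theta)$. Take $k$ with $T\le T_k\le T+1$, and put $\xi=\theta\rho e^{-T_k/3}$. Both $\rho e^{-T_k/2}$ and $\eta e^{T_k}$ are at most $\varepsilon^9\xi/4$. By (10) and (11),
$$\sigma(x_k)\ge\xi/2,\qquad R(x_k)\le\varepsilon^9\xi/2,\qquad \eta\|x_k\|\le\xi.$$
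So $x_k\in\mathcal T$, and Lemma 3 applies. □

This already rules out a constant probability of detection.

**Theorem 3** *If the self-dual cone $\mathcal K$ contains three orthonormal vectors, then $\pi_{\mathcal K}(\delta)\to0$ as $\delta\to0$.*

**Proof** Take $G=I$ and put $\zeta=\sigma-4\varepsilon^3R$. From (9) we obtain
$$\zeta(x')\ge(1-s/4)\zeta(x)-s\eta\|x\|.$$
If $\sigma(p_0)\ge5\varepsilon^3$, then $\zeta(x_0)\ge\varepsilon^3$. Since $1-s/4\ge e^{-s/3}$ on $[0,1]$, condition (11) holds with $\rho=1$ and $\theta=\varepsilon^3$. For $\eta\le1/\Gamma(\varepsilon^3,\varepsilon)$, the detection set is therefore contained in $\{p\in\mathcal C:\langle\ell,p\rangle<5\varepsilon^3\}$. The measure of this set tends to zero with $\varepsilon$, and it bounds $\pi_{\mathcal K}(\delta)$ for all $\delta\le\varepsilon^9\eta^2$. □

### 4.2 Confining the detection set to a small ball

Now let $c,c_1,c_2,c_3\in\mathcal K$ be orthonormal, and let $E$ be their span. Decompose $x\in\mathbb V$ as
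$$x=tc+y_1c_1+y_2c_2+y_3c_3+w,\qquad w\in E^\perp.$$
Put $u=c_1+c_2+c_3$, $m(x)=\langle u,x\rangle$ and $[0,u]=\mathcal K\cap(u-\mathcal K)$. If $x\in\mathcal K$, then $x-w\in\mathcal K$. Hence, for $a\in[0,u]$ and $x\in\mathcal K$,
$$\|a\|\le\|u\|<2,\qquad \langle a,w\rangle\le\langle a,x\rangle\le m(x).\tag{12}$$

We use the following assumption, which will be verified in Sect. 5.

**(H)** There are $\kappa\in(0,1]$ and a self-adjoint operator $B$ on $E^\perp$, with $\|B\|\le1$, such that
$$m(x)+\max_{a\in[0,u]}\langle a,-Bw\rangle\ge\kappa\|w\|\qquad\text{for all }x\in\mathcal K.$$

**Theorem 4** *Assume (H). For every $\delta\in(0,1]$ there is an operator $A$, with exactly one negative eigenvalue and violation at least $\delta$, such that*
$$\mathcal D(A,\alpha)\subseteq\{p\in\mathcal C:\|p-c\|\le C(\kappa)\sqrt\delta\}$$
*for all admissible $\alpha$. The constant $C(\kappa)$ depends only on $\kappa$.*

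**Proof** Fix $\varepsilon=1/10$ and $\eta=(\delta/\varepsilon^9)^{1/2}$. If $\eta>1/4$, the inclusion is trivial for a large enough constant, and we take $f(x)=-\langle c,x\rangle^2$. So assume that $\eta\le1/4$. With $\beta=\sqrt{1-\varepsilon^2}$, put
$$\ell=\varepsilon c_2+\beta c_3,\qquad \tilde\ell=\beta c_2-\varepsilon c_3,$$
and let $A$ be given by (7), where
$$Gc_1=c_1+\varepsilon\tilde\ell,\qquad G\tilde\ell=\tilde\ell+\varepsilon c_1,\qquad Gw=w+\tfrac12Bw\quad(w\in E^\perp).$$
By Lemma 2, $A$ has one negative eigenvalue and violation at least $\delta$. For $x\in\mathcal K$,
$$\langle Ax,c_3\rangle=-\varepsilon(\beta y_2-\varepsilon y_3+\varepsilon y_1)+\beta\varepsilon^9(\sigma-\eta t)+\beta\varepsilon^3y_1\le\tfrac14y_3-\varepsilon^3m(x).$$
By (1), it follows that $y_3(x')\ge(1-s/4)y_3+s\varepsilon^3m(x)$. Since $\sigma\ge y_3/2$ on $\mathcal K$, we get
$$\sigma(x_k)\ge\tfrac12\varepsilon^3e^{-T_k/3}\sum_{j<k}s_j\,m(x_j).\tag{13}$$

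Let $\rho$ be the distance from $x_0=p_0$ to the line $\mathbb Rc$, and suppose that $\rho\ge20\eta/\kappa$. We bound the sum in (13) from below in three steps.

*Step 1: the speed of the run.* We have $\|Ax_0\|\le\eta+2\rho\le3\rho$. Also $\|x_{j+1}-x_j\|\le s_j\|Ax_j\|$, so $\|Ax_{j+1}\|\le(1+2s_j)\|Ax_j\|$. With $\Lambda=3e^6$, this gives
$$\|x_j-x_i\|\le\Lambda\rho\,(T_j-T_i)\qquad\text{for }i\le j\text{ with }T_j\le3.\tag{14}$$

*Step 2: $m$ becomes large.* Put $\tau=\kappa/(32\Lambda)$ and $\theta_1=\kappa\tau/8$. We claim that $m(x_i)\ge\theta_1\rho$ for some $i$ with $T_i\le2$.

If $m(x_0)\ge\kappa\rho/40$, take $i=0$. Otherwise, the component $w$ of $x_0$ has $\|w\|\ge\rho-m(x_0)\ge39\rho/40$. Then (H) gives $a\in[0,u]$ with $\langle a,-Bw\rangle\ge0.95\kappa\rho$. Now
$$Ax_0=tAc+A(y_1c_1+y_2c_2+y_3c_3)+w+\tfrac12Bw,$$
so (12) and Lemma 2 yield
$$-\langle a,Ax_0\rangle\ge0.475\kappa\rho-2\eta-5m(x_0)\ge\kappa\rho/4.$$
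By (14), $-\langle a,Ax_j\rangle\ge\kappa\rho/4-4\Lambda\rho\tau=\kappa\rho/8$ whenever $T_j\le\tau$. Let $i$ be the first index with $T_i>\tau$. Then $T_i\le2$ and, by (1) and (12),
$$m(x_i)\ge\langle a,x_i\rangle\ge-\sum_{j<i}s_j\langle a,Ax_j\rangle\ge\theta_1\rho.$$

*Step 3: $m$ stays large for some time.* Put $\tau_1=\theta_1/(4\Lambda)$. By (14), $m(x_j)\ge\theta_1\rho/2$ for all $j\ge i$ with $T_j\le T_i+\tau_1$. The steps $s_j$ with these indices sum to more than $\tau_1$. Hence the sum in (13) is at least $\tau_1\theta_1\rho/2$ whenever $T_k\ge4$.

Thus (11) holds with $\theta=\varepsilon^3\tau_1\theta_1/4$, which depends only on $\kappa$. Since $R(x_0)\le\rho$, Lemma 4 shows that every $p_0\in\mathcal D(A,\alpha)$ has $\rho<\max\{20/\kappa,\Gamma\}\,\eta$. Finally, $\|p_0-c\|\le\sqrt2\rho$, because $\langle p_0,c\rangle\ge0$. □

## 5 Special cases

In this section we verify (H), first for symmetric cones of rank at least four, and then with an absolute $\kappa$ for $\mathbb R^n_+$ and $\mathcal S^n_+$.

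### 5.1 Symmetric cones

We recall some facts from [3, Chapters III–V]. A symmetric cone of rank $r$ has a Jordan frame $e^1,\dots,e^r$ of mutually orthogonal vectors in $\mathcal K$. There is an orthogonal decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$ with $\mathbb V_{ii}=\mathbb Re^i$. For a set $S$ of indices, let $\mathbb V_S$ be the sum of the $\mathbb V_{ij}$ with $i,j\in S$. Then $\mathcal K\cap\mathbb V_S$ is a face of $\mathcal K$ that spans $\mathbb V_S$. Its relative interior contains every combination of the $e^i$, $i\in S$, with positive coefficients. The symmetric cones of rank two are, up to isometry, the Lorentz cones.

Let $1\le r_1\le r-3$. Put $\mathbb V_1=\mathbb V_{\{1,\dots,r_1\}}$, $\mathbb V_0=\mathbb V_{\{r_1+1,\dots,r\}}$ and $d_0=\dim\mathbb V_0$. Let $c_1,c_2,c_3$ be the normalizations of
$$e^{r_1+1},\qquad e^{r_1+2},\qquad e^{r_1+3}+\dots+e^r.$$
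Then $[0,u]$ is a neighbourhood of $u/2$ in $\mathbb V_0$, and it is symmetric about $u/2$. Therefore
$$\|v\|_u=\max_{a\in[0,u]}\langle a,v\rangle$$
is a norm on $H_0=\mathbb V_0\cap\{c_1,c_2,c_3\}^\perp$. If
$$2d_0-d-2\ge0,\tag{15}$$
then $H_0$ has orthogonal decompositions
$$H_0=W_+\oplus W_-\oplus W_0,\qquad \dim W_0=d-d_0-1.\tag{16}$$
Here $\dim W_++\dim W_-$ equals the left side of (15).

**Lemma 5** *Suppose that, for a decomposition (16) and some $\kappa\in(0,1]$, we have $\|v\|_u\ge\kappa\|v\|$ on both $W_+\oplus W_0$ and $W_-\oplus W_0$. Then (H) holds with this $\kappa$ for every $c\in\mathcal C\cap\mathbb V_1$.*

**Proof** We have $E^\perp=H_0\oplus H_1$, where $H_1=(\mathbb V_0+\mathbb Rc)^\perp$ has the same dimension as $W_0$. Choose an isometry $U:H_1\to W_0$. Let $B$ act as $\pm I$ on $W_\pm$, as $U$ on $H_1$, and as $U^{-1}$ on $W_0$. Then $B$ is self-adjoint and $\|B\|\le1$.

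Let $x\in\mathcal K$. Write $w=w_0+w_1$ with $w_i\in H_i$, and let $v_0$ be the component of $Bw$ in $H_0$. Then $\|v_0\|\ge\|w_1\|$ and $w_0\pm v_0\in W_\pm\oplus W_0$. By (12), the left side of the inequality in (H) is at least
$$\|w_0\|_u+\|v_0\|_u\ge\kappa\max_\pm\|w_0\pm v_0\|\ge\kappa\big(\|w_0\|^2+\|v_0\|^2\big)^{1/2}\ge\kappa\|w\|.\qquad\square$$

**Theorem 5** *Let $\mathcal K$ be a symmetric cone of rank $r\ge2$. Then $\inf_{\delta\in(0,1]}\pi_{\mathcal K}(\delta)>0$ if and only if $r=2$. If $r\ge4$, there is a constant $C_{\mathcal K}$ such that*
$$(\delta/32)^{(d-1)/2}\le\pi_{\mathcal K}(\delta)\le(C_{\mathcal K}\delta)^{(d-1)/2}\qquad\text{for all }\delta\in(0,1].$$

**Proof** The first assertion follows from Corollary 1 and Theorem 3.

Let $r\ge4$. The spaces $\mathbb V_{ij}$ with $i<j$ have total dimension $d-r$, and each involves two indices. So we may number the frame in such a way that
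$$\sum_{j>1}\dim\mathbb V_{1j}\le2(d-r)/r\le(d-4)/2.$$
For $r_1=1$ the left side equals $d-d_0-1$, and (15) follows. Since norms on $H_0$ are equivalent, Lemma 5 applies to any decomposition (16) with some $\kappa>0$. Theorem 4 then gives the upper bound, because $\mathcal K$ has nonempty interior. The lower bound is Theorem 1. □

### 5.2 Nonnegative orthant and positive semidefinite cone

To remove the dependence of $\kappa$ on the dimension, we choose (16) at random. This is the idea of Kashin's decomposition [8], which Szarek and Tomczak-Jaegermann [12] extended to the trace norm. We use the following form of the $M^*$ bound [13, Theorem 9.4.2].

**Proposition 1** *There is an absolute constant $C_0$ with the following property. If $\Omega$ is a bounded subset of a Euclidean space, $g$ is a standard Gaussian vector, and $W$ is a uniformly random subspace of codimension $j\ge1$, then*
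$$\mathbb E\operatorname{diam}(\Omega\cap W)\le\frac{C_0}{\sqrt j}\;\mathbb E\sup_{v\in\Omega}\langle g,v\rangle.$$

In the rest of this section, $\mathcal K$ is $\mathbb R^n_+$ or $\mathcal S^n_+$ with $n\ge4$, so $d=n$ or $d=n(n+1)/2$. The frame consists of the diagonal matrix units. We put $r_1=\lfloor n/4\rfloor$, $r_0=n-r_1$ and $d_1=\dim\mathbb V_1$. Thus $d_1=r_1$ for the orthant, and $d_1=r_1(r_1+1)/2$ for the semidefinite cone.

**Lemma 6** *There is an absolute constant $\kappa>0$ such that (H) holds for all $n\ge4$ and all $c\in\mathcal C\cap\mathbb V_1$.*

**Proof** Since $r_0\ge3n/4$, the left side of (15) is at least $n/2-2$ for the orthant, and at least $n^2/16+n/4-2$ for the semidefinite cone. In both cases it is nonnegative and at least $d/8-2$. The finitely many cones with $d<120$ are covered by Lemma 5 and the equivalence of norms. For $d\ge120$, fix a decomposition (16) with $\dim W_\pm\ge d/20$, and apply to it a uniformly random orthogonal transformation of $H_0$.

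Let $\|v\|_q$ denote the $\ell_q$ norm of the eigenvalues of $v$, and let $I_0$ be the identity matrix of the block $\mathbb V_0$. Every $v\in H_0$ has trace zero, and $u\succeq I_0/\sqrt{r_0}$. Take for $a$ the spectral projector onto the positive eigenvalues of $v$, divided by $\sqrt{r_0}$. Then $a\in[0,u]$, so
$$\|v\|_u\ge\frac{\|v\|_1}{2\sqrt{r_0}}.\tag{17}$$

Let $\Omega=\{v\in H_0:\|v\|\le1,\ \|v\|_1\le2\kappa\sqrt{r_0}\}$, and let $g$ be standard Gaussian in $\mathbb V_0$. The moment $\mathbb E\operatorname{tr}g^4$ equals $3r_0$ for the orthant, and $(2r_0^3+5r_0^2+5r_0)/4$ for the semidefinite cone. Both are at most $3d_0^2/r_0$. By Hölder's inequality,
$$\langle g,v\rangle\le\|g\|_4\|v\|_{4/3}\le\|g\|_4\|v\|_1^{1/2}\|v\|^{1/2},$$
and hence $\mathbb E\sup_{v\in\Omega}\langle g,v\rangle\le2\sqrt{\kappa d}$.

Each of the spaces $W_\pm\oplus W_0$ is uniformly random in $H_0$, of codimension at least $d/20$. By Proposition 1, its intersection with $\Omega$ has expected diameter at most $2C_0\sqrt{20\kappa}$. This is less than $1$ for a small absolute $\kappa$. By Markov's inequality, with positive probability both diameters are less than $2$. As $\Omega=-\Omega$, neither space then contains a unit vector of $\Omega$. By (17), the hypothesis of Lemma 5 holds. □

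We also need a bound on the measure of small sets.

**Lemma 7** *There is an absolute constant $C_1$ such that, for a nonnegative orthant or positive semidefinite cone of any order and of dimension $d$, every measurable subset of $\mathcal C$ of diameter at most $\rho$ has $\mu$-measure at most $(C_1\rho)^{d-1}$.*

**Proof** The case $d=1$ is trivial. Such a set lies in a cap of Euclidean radius $\rho$, which occupies at most the fraction $\rho^{d-1}$ of the sphere. So it suffices to show that $\mathcal K$ has Gaussian measure at least $e^{-C_2d}$, with $C_2$ absolute.

For the orthant this measure is $2^{-d}$. For $\mathcal S^n_+$, let $X$ be the set of symmetric matrices of spectral norm at most $\lambda=C_3\sqrt n$. For a large absolute $C_3$, the set $X$ has Gaussian measure at least $1/2$, see [13, Sect. 4.4]. We have $X+\lambda I\subseteq\mathcal S^n_+$. Since $X=-X$, this translate has Gaussian measure at least $\frac12e^{-n\lambda^2/2}$. □

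We can now prove the main result.

**Theorem 6** *There is an absolute constant $C$ such that the following statements hold for $\mathcal K=\mathbb R^n_+$ and $\mathcal K=\mathcal S^n_+$, for all $n\ge4$ and all $\delta\in(0,1]$.*

(i) *The worst-case probability of detection satisfies*
$$(\delta/32)^{(d-1)/2}\le\pi_{\mathcal K}(\delta)\le(C\delta)^{(d-1)/2}.$$

(ii) *Let $q_1,\dots,q_N$ be random points of $\mathcal C$ with any given joint distribution. There is an operator $A$, with exactly one negative eigenvalue and violation at least $\delta$, such that, with probability at least*
$$1-N(C\delta)^{(d_1-1)/2},$$
*no run from $q_1,\dots,q_N$ with an admissible step-size reaches a negative value.*

**Proof** By Lemma 6 and Theorem 4, there is an absolute constant $C_4$ with the following property. For each $c\in\mathcal C\cap\mathbb V_1$ there is an operator $A_c$, with one negative eigenvalue and violation at least $\delta$, all of whose detection sets lie within distance $C_4\sqrt\delta$ of $c$. Lemma 7 and Theorem 1 now give (i).

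For (ii), draw $c$ uniformly from $\mathcal C\cap\mathbb V_1$, independently of the $q_j$. The face $\mathcal K\cap\mathbb V_1$ is a cone of the same type as $\mathcal K$, of dimension $d_1$. By Lemma 7 for this face, the probability that $\|c-q_j\|\le C_4\sqrt\delta$ for some $j$ is at most $N(2C_1C_4\sqrt\delta)^{d_1-1}$. By Fubini's theorem, the same bound holds for at least one fixed $c$. Take $A=A_c$. □

**Remark 1** For $\delta\le1/(4C)$, item (ii) shows that detection with probability $1/2$ requires at least $2^{d_1-2}$ starting points. This is $2^{\Omega(n)}$ for the orthant and $2^{\Omega(n^2)}$ for the semidefinite cone.

**Remark 2** A form with one negative eigenvalue can be written as $f_0(x)-\langle v,x\rangle^2$, with $f_0$ a positive semidefinite form. It is nonnegative on $\mathcal K$ exactly when $f_0\ge1$ on the two convex sets $\{x\in\mathcal K:\langle v,x\rangle=\pm1\}$. So two convex programs decide the copositivity of our operators. The failure belongs to the restarted method and does not come from the hardness of the instances.

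## 6 Conclusions

We determined how reliable random restarts make the constant step-size gradient projection test in the worst case. On the Lorentz cone, two mirrored random starts detect any given violation almost surely. On every symmetric cone of rank at least four, the guarantee given by a ball of radius $\sqrt{\delta/2}$ around a minimizer cannot be improved, apart from a constant factor in the radius. For the nonnegative orthant and the positive semidefinite cone this factor is absolute, although the value given by our proof is very large.

We have not determined the order of $\pi_{\mathcal K}(\delta)$ in rank three. For arbitrary distributions of starting points, a gap remains between the exponents $(d_1-1)/2$ and $(d-1)/2$ in Theorem 6. Starting points computed from the operator, and the backtracking variant of [4], are not covered by our results.

## References

1. Beck, A., Vaisbourd, Y.: Globally solving the trust region subproblem using simple first-order methods. SIAM J. Optim. **28**(3), 1951–1967 (2018)
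2. Carmon, Y., Duchi, J.C.: Gradient descent finds the cubic-regularized nonconvex Newton step. SIAM J. Optim. **29**(3), 2146–2178 (2019)
3. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, Oxford (1994)
4. Ferreira, O.P., Gao, Y., Németh, S.Z., Rigó, P.R.: Gradient projection method on the sphere, complementarity problems and copositivity. J. Glob. Optim. (2024)
5. Ferreira, O.P., Iusem, A.N., Németh, S.Z.: Projections onto convex sets on the sphere. J. Glob. Optim. **57**(3), 663–676 (2013)
6. Huang, L., Xie, L.: A finite-termination algorithm for testing copositivity over the positive semidefinite cone. arXiv:2601.06648 (2026)
7. Iakovidis, G., Pensia, A.: Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701 (2026)
8. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334–351 (1977)
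9. Lee, J.D., Simchowitz, M., Jordan, M.I., Recht, B.: Gradient descent only converges to minimizers. In: Conference on Learning Theory, pp. 1246–1257 (2016)
10. Loewy, R., Schneider, H.: Positive operators on the $n$-dimensional ice cream cone. J. Math. Anal. Appl. **49**, 375–392 (1975)
11. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
12. Szarek, S., Tomczak-Jaegermann, N.: On nearly Euclidean decomposition for some classes of Banach spaces. Compos. Math. **40**, 367–385 (1980)
13. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
14. Yi, Y., Neykov, M.: Non-sparse PCA in high dimensions via cone projected power iteration. arXiv:2005.07587 (2020)
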